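# A SHORT PROOF OF THE POLAK–MAYNE FINITE TERMINATION THEOREM FOR NONLINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

Polak and Mayne proved that their Newton-type algorithm solves a strictly feasible system of smooth inequalities in finitely many iterations. They assume that the gradients of the active and violated constraints are positively independent, and that the algorithm constructs a bounded sequence of outer iterates, each inner loop being completed. We derive this result from a one-step estimate of the residual, using no convergence theorem for Newton's method. The proof needs one continuous derivative instead of three, and places no condition on the prescribed numbers of inner iterations.

## 1. Introduction

Design specifications often take the form

$$g^j(x)\le 0,\qquad j=1,2,\ldots,m, \tag{1.1}$$

and a sequence of designs that meets them only in the limit may contain no acceptable design at all. This can happen with Newton's method, as extended to inequalities by Pshenichnyi [1], Robinson [2] and Daniel [3]. The remedy of Polak and Mayne [4] is to work in stages, applying more than $\ell_k$ safeguarded Newton steps in stage $k$ to the tightened system

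$$g^j(x)+\varepsilon_k\le 0,\qquad j=1,2,\ldots,m. \tag{1.2}$$

The margins $\varepsilon_k$ decrease geometrically and the integers $\ell_k$ increase. Their main result [4, Theorem 2.2] says that, under a regularity condition on the gradients, a bounded sequence of outer iterates must end at a solution of (1.1). Its proof rests on an imported quadratic convergence theorem whose constant is uniform in the margin. Each stage is continued to its limit point, the distance to that point is converted into a constraint value by a uniform Lipschitz bound, and the growth of $\ell_k$ finishes the argument.

Other finite algorithms followed, due to Mayne, Polak and Heunis [5] for smooth inequalities and to Fukushima [6] for convex ones (we rely on the account of both in [7]). Pang [7] extended Fukushima's proof to a local result for nonsmooth, approximately convex functions. He estimates the distance to the solution set of the tightened system, using metric regularity and the geometry of projections. His margins must decrease more slowly than every geometric sequence, which excludes those of [4].

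In this paper we prove the theorem of [4] by following a single number, the residual of (1.2). Near a regular solution of (1.1), and for small margins, a Newton step reduces the residual by any prescribed factor. A decrease of the margin cannot increase it. Yet the residual exceeds the margin as long as (1.1) is violated, so the algorithm must stop. Limits of the inner iterations, distances to solution sets and second-order estimates are never needed. The tools are the separation of a point from a compact convex set and the fundamental theorem of calculus.

The ingredients have earlier sources. Bounding the Newton step by the residual, bounding the next residual by the linearization error, and confining the iterates by a geometric series are classical in the analysis of Newton's method (cf. [1–3]). The direction $d$ used below is that of Mangasarian and Fromovitz [8]. The closing comparison between a geometrically decreasing error and the margin is Fukushima's device, as used in [7]. Our contribution is to carry out this comparison on the residual, where the contraction factor is easily made smaller than the ratio of successive margins.

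## 2. The Algorithm

Let $g:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, with Jacobian matrix $G(x)$. Vector norms are Euclidean, matrix norms are the induced ones, and vector inequalities hold componentwise. We keep the regularity hypothesis of [4].

**Assumption 2.1.** At each $x\in\mathbb R^n$, the origin lies outside the convex hull of the gradients $\nabla g^j(x)$, $j\in I(x)$, where

$$I(x)\triangleq\{j\mid g^j(x)\ge 0\}. \tag{2.1}$$

□

In [4] it is also assumed that $g$ is three times continuously differentiable, that $g(\hat x)<0$ for some $\hat x$, and that $\ell_{k+1}>\ell_k$. We shall not use these assumptions.

For $\varepsilon\ge0$, put

$$\psi(x)\triangleq\max_j g^j(x),\qquad g_\varepsilon(x)\triangleq g(x)+\varepsilon(1,\ldots,1)^T,\qquad r_\varepsilon(x)\triangleq\|g_\varepsilon(x)_+\|, \tag{2.2}$$

where $y_+$ has components $\max\{y^j,0\}$. The *residual* $r_\varepsilon(x)$ is continuous in $(x,\varepsilon)$, is nondecreasing in $\varepsilon$, and satisfies

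$$\psi(x)+\varepsilon\le r_\varepsilon(x). \tag{2.3}$$

In this notation the method reads as follows.

**Algorithm 2.1** (Polak and Mayne [4, Algorithm 2.2]).

*Parameters:* $\alpha\in(0,\tfrac12)$; $\beta,\gamma_1,\gamma_2\in(0,1)$; $L>0$; integers $\ell_0,\ell_1,\ldots$

*Data:* $z_0\in\mathbb R^n$, $\varepsilon_0>0$.

*Step 0:* Put $k:=0$.

*Step 1:* Stop if $\psi(z_k)\le0$. Otherwise begin stage $k$ with $i:=0$, $x_0:=z_k$, $\varepsilon:=\varepsilon_k$.

*Step 2:* Let $v_i$ be the solution of least norm, if there is a solution, of

$$g_\varepsilon(x_i)+G(x_i)v\le0. \tag{2.4}$$

*Step 3:* Take $h_i:=v_i$ when $v_i$ exists and has norm at most $L$. In all other cases take $h_i:=-G(x_i)^Tg_\varepsilon(x_i)_+$.

*Step 4:* Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\ldots\}$ for which

$$r_\varepsilon(x_i+\lambda h_i)^2\le(1-2\alpha\lambda)\,r_\varepsilon(x_i)^2. \tag{2.5}$$

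*Step 5:* Put $x_{i+1}:=x_i+\lambda_ih_i$.

*Step 6:* The stage is complete if $i\ge\ell_k$ and

$$\psi(x_{i+1})\le\gamma_1\psi(z_k)+c\,\varepsilon_k,\qquad c\triangleq(1-\gamma_1)(\sqrt m-1). \tag{2.6}$$

In that case put $z_{k+1}:=x_{i+1}$ and $\varepsilon_{k+1}:=\gamma_2\varepsilon_k$, increase $k$ by one, and return to Step 1. Otherwise increase $i$ by one and return to Step 2. □

We say that the algorithm *constructs a sequence* $\{z_k\}$ if it completes every stage that it begins. The sequence is then either infinite or ends with a stop in Step 1. This is the meaning used in the proof in [4], and Remark 2.1 shows that it is necessary.

We first estimate the effect of one pass through Steps 2–5.

**Lemma 2.1:** Let Assumption 2.1 hold, let $g(\hat z)\le0$, and let $\theta>0$. There are $C\ge0$ and $\rho>0$ such that, whenever $\varepsilon\ge0$ and $\|x-\hat z\|+\varepsilon\le\rho$, Steps 2–5 lead from $x$ to a point $x'$ with

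$$\|x'-x\|\le C\,r_\varepsilon(x),\qquad r_\varepsilon(x')\le\theta\,r_\varepsilon(x). \tag{2.7}$$

**Proof:** Separating the origin from the convex hull in Assumption 2.1 and rescaling, we obtain a vector $d$ with $\langle\nabla g^j(\hat z),d\rangle<-1$ for all $j\in I(\hat z)$. Put $C=\|d\|$ and write $r=r_\varepsilon(x)$. All limits in this proof are taken as $(x,\varepsilon)\to(\hat z,0)$; in particular, $r\to0$.

For $(x,\varepsilon)$ close to $(\hat z,0)$,

$$g^j(x)+\varepsilon+r\langle\nabla g^j(x),d\rangle\le0,\qquad j=1,\ldots,m. \tag{2.8}$$

Indeed, for $j\in I(\hat z)$ the left side is at most $r-r$ by (2.3), and for every other $j$ it tends to $g^j(\hat z)<0$. Thus $rd$ solves (2.4) at $x$. The solution $v$ of least norm therefore exists, and $\|v\|\le Cr\to0$.

By (2.4),

$$g_\varepsilon(x+v)\le g(x+v)-g(x)-G(x)v=\int_0^1[G(x+tv)-G(x)]\,v\,dt.$$

Taking positive parts and norms gives

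$$r_\varepsilon(x+v)\le Cr\max_{0\le t\le1}\|G(x+tv)-G(x)\|, \tag{2.9}$$

and the maximum tends to $0$ because $G$ is continuous. For $\rho$ small enough we thus have $\|v\|\le L$ and $r_\varepsilon(x+v)\le\min\{\theta,\sqrt{1-2\alpha}\}\,r$. Then Step 3 selects $v$, Step 4 accepts $\lambda=1$, and $x'=x+v$ satisfies (2.7). □

**Theorem 2.1:** Let $g$ be continuously differentiable and let Assumption 2.1 hold. Whatever the integers $\ell_k$, every bounded sequence $\{z_k\}$ constructed by Algorithm 2.1 ends, at a finite index $s$, with $g(z_s)\le0$.

**Proof:** Otherwise the sequence is infinite, $\psi(z_k)>0$ for all $k$, and there is an accumulation point $\hat z$. Summing (2.6) over the first $N$ stages gives

$$(1-\gamma_1)\sum_{k=0}^N\psi(z_k)\le\psi(z_0)+\frac{c\,\varepsilon_0}{1-\gamma_2}\qquad\text{for all }N.$$

Hence $\psi(z_k)\to0$, and so $g(\hat z)\le0$.

Take $C$ and $\rho$ from Lemma 2.1 with $\theta=\gamma_2/2$. Since $(z_k,\varepsilon_k)$ accumulates at $(\hat z,0)$ and $r_0(\hat z)=0$, we can fix $k$ so that $(x,\varepsilon)=(z_k,\varepsilon_k)$ satisfies

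$$\|x-\hat z\|+\varepsilon+2C\,r_\varepsilon(x)\le\rho. \tag{2.10}$$

This inequality persists for the rest of the computation. Indeed, while it holds the lemma applies, so a pass through Steps 2–5 adds at most $Cr_\varepsilon(x)$ to the first term and, since $\theta<\tfrac12$, removes at least $Cr_\varepsilon(x)$ from the last. A decrease of $\varepsilon$ increases none of the terms.

From stage $k$ on, therefore, every pass multiplies the residual by at most $\gamma_2/2$, and no change of margin increases it. Each stage contains at least one pass. Using (2.3) and $\psi(z_{k+p})>0$, we get

$$\gamma_2^{\,p}\,\varepsilon_k=\varepsilon_{k+p}<r_{\varepsilon_{k+p}}(z_{k+p})\le(\gamma_2/2)^p\,r_{\varepsilon_k}(z_k),\qquad p=0,1,2,\ldots \tag{2.11}$$

Thus $2^p\varepsilon_k<r_{\varepsilon_k}(z_k)$ for all $p$, which is impossible because $\varepsilon_k>0$. □

Theorem 2.1 contains [4, Theorem 2.2]. The following remarks concern the reading of that theorem and are not part of the proof.

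**Remark 2.1.** A run that stalls within a stage cannot be counted as constructing a bounded sequence, even under all the assumptions of [4]. Take $n=1$, $m=2$ and

$$g^1(x)=1-x,\qquad g^2(x)=-1+3x-3x^2,\qquad z_0=0,\qquad\varepsilon_0=2.$$

Since $g^2<0$ everywhere, Assumption 2.1 holds, and $g(2)<0$. At $x_0=0$, system (2.4) reads $3-v\le0$, $1+3v\le0$ and has no solution. Step 3 then gives $h_0=0$, so (2.5) cannot be met. No other step length rule would help: the iterate would remain at $0$, where (2.6) fails because $1>2(\sqrt2-1)$. □

**Remark 2.2.** We have supplied the transpose in Step 3. We have also squared the left side of (2.5), as in [4, (2.7)]; the square is missing in [4, (2.23)]. The theorem remains true if that formula is taken literally. Every pass then gives $r_\varepsilon(x')\le r_\varepsilon(x)^2$, while $r_{\varepsilon_k}(z_k)\le\sqrt m\,(\psi(z_k)+\varepsilon_k)\to0$ along an infinite sequence. Hence (2.11) holds as soon as $r_{\varepsilon_k}(z_k)\le\gamma_2/2$. □
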